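# A Majority Rule for Low-Rank Transfer: Matrix-Valued Weights Give Near-Minimax Rates up to a Sharp Threshold of One Half, However Far the Sources Are

Claude

*Autonomous unpublished manuscript*

The note *A Preliminary Extension of LoRT for "No Negative Transfer"* ("the note" below) extends the tensor regression method of Wang et al. (2025) by giving each source a scalar weight. Its guarantee requires the source–target distances $h_k$, and it leaves open a principled way to learn weights and parameters together. Scalar weights also have a deeper limitation: a source that is badly wrong in one direction is discarded, even if it is exact in all the others. We make each weight a positive semidefinite *matrix*, and show that weights and parameters can then be learned jointly by a semidefinite program. The governing quantity is no longer the distance to the sources. It is the fraction of sources that are wrong in any one direction.

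Distance-based transfer is studied by Li et al. (2022), Duan & Wang (2023) and Chakraborty & Maity (2026). Tian et al. (2026) treat contamination of entire tasks, and Zhao et al. (2026) transfer spectral information from a source model. For *sparse* contrasts, one can use coordinate-wise trimmed means or medians (Xu & Bastani, 2021; Huang et al., 2023) or feature-wise weights (He et al., 2024). Low-rank contrasts have no common basis in which to vote. The closest works on them are Horwitz et al. (2024), who recover a base matrix from low-rank fine-tunings empirically, and Block et al. (2024). The latter prove identifiability from three tasks with generic positive semidefinite contrasts and infinite samples, and a landscape result for two tasks. ***We give a polynomial-time estimator that is never worse than the target-only rate and that transfers from arbitrarily distant sources whenever each direction is wrong in fewer than half of them. We prove that one half is the exact threshold for all estimators, and that the rate is minimax optimal up to a squared logarithm in a wide range. To our knowledge, neither the threshold nor the rate was known.***

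## 1. Model and Results

Domain $k=0$ is the target and $k\in[K]$ are the sources. We observe independent pairs

$$y_i^{(k)}=\langle\underline{\mathbf W}^{(k)},\underline{\mathbf X}_i^{(k)}\rangle+\xi_i^{(k)},\qquad \mathrm{vec}(\underline{\mathbf X}_i^{(k)})\sim N(0,\Sigma_k),\quad \xi_i^{(k)}\sim N(0,1),$$

with noise independent of the covariates. The target has $N_T\ge0$ observations, each source has $N_S$, and $N=N_T+KN_S$. Tensors have size $d_1\times d_2\times d_3$ with $d_1\ge d_2$. A *slice* is a frontal slice after a fixed real orthogonal transform along the third mode. The tubal rank is the largest rank of a slice, and $\|\cdot\|_\star$ is the sum of the nuclear norms of the slices. The target has tubal rank at most $r\le d_2$.

For a matrix $A$, let $\|A\|$ be the operator norm and $n_A(t)$ the number of singular values above $t$. We use the unitarily invariant norm $\|A\|_{(r)}=(\sum_{j\le r}\sigma_j(A)^2)^{1/2}$. The map $\mathrm{clip}_t$ replaces each singular value $\sigma$ by $\sigma\wedge t$. It is the projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. The constants $c,C$ and those in $\lesssim$ are universal, and "w.h.p." means with probability at least $1-C/d_1$.

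Fix a probability vector $\mathbf w$ on the sources; the default is $w_k=1/K$. Let $\Theta_{k\ell}$ be slice $\ell$ of $\underline{\mathbf W}^{(k)}-\underline{\mathbf W}^{(0)}$. For the analysis only, choose any nonrandom splitting

$$\Theta_{k\ell}=L_{k\ell}+H_{k\ell}.$$

Only the directions of $L_{k\ell}$ and only the size of $H_{k\ell}$ will matter. Let $P_{k\ell}$ and $Q_{k\ell}$ be the orthogonal projectors onto the column and row spaces of $L_{k\ell}$, and put

$$\bar P_\ell=\sum_kw_kP_{k\ell},\qquad \bar Q_\ell=\sum_kw_kQ_{k\ell}.$$

For a unit vector $u$, we read $u^\top\bar P_\ell u$ as the fraction of sources that are wrong in direction $u$. Let $\epsilon_{\ell1}\ge\epsilon_{\ell2}\ge\cdots$ be the eigenvalues of $\mathrm{diag}(\bar P_\ell,\bar Q_\ell)$. The number of directions without a correct majority, at margin $\gamma$, is

$$m_\ell(\gamma)=\#\{j:\epsilon_{\ell j}>\tfrac12-\gamma\}.$$

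The following statement summarizes Theorems 2 and 3.

**Theorem 1 (Informal).** *Suppose that in each slice all but $m$ directions are wrong in at most a fraction $\epsilon<1/2$ of the sources, by arbitrary amounts. A polynomial-time estimator that knows none of $\epsilon$, $m$, $h_1,\dots,h_K$ satisfies w.h.p.*

$$\|\hat{\underline{\mathbf W}}-\underline{\mathbf W}^{(0)}\|_{\mathrm F}^2\le \frac{C}{(1-2\epsilon)^3}\left(\frac{rd_1d_3}{N}+\frac{(m\wedge r)d_1d_3}{N_T}+\epsilon^2\,\frac{rd_1d_3}{N_S}\right).$$

*For arbitrary sources its error is $O(rd_1d_3/N_T)$. For square slices and $K\le(d_1/r)^2$, the three-term rate is minimax optimal up to a squared logarithm in the last term. For square slices, even $K$ and $\epsilon=1/2$, no estimator beats the target-only rate, however large $N_S$ is.*

For example, let $K\ge3$, and let the contrasts in each slice have mutually orthogonal column spaces and mutually orthogonal row spaces. Then $\epsilon=1/K$ and $m=0$, so we obtain the pooled rate $rd_1d_3/N$, even with no target data. If these contrasts are large, the optimal weights of the note discard every source.

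### 1.1. A Matrix-Weighted Extension of LoRT

**Assumption 1.** We have $\log(Kd_3)\le d_1$, and $N_S\ge\max\{N_T,Cd_1\}$ is even. The target satisfies (B), and each source satisfies (A) or (B).

- **(A)** $\Sigma_k\succeq I$ is arbitrary and unknown, and $N_S\ge32d_1d_2d_3$.
- **(B)** $\Sigma_k=I$, and we have an initial estimate of $\underline{\mathbf W}^{(k)}$, independent of the samples, with Frobenius error at most $1$.

Case (A) allows covariate shift and arbitrary source parameters. Case (B) covers high-dimensional samples. Its initial estimate can be zero if $\|\underline{\mathbf W}^{(k)}\|_{\mathrm F}\le1$, or a tensor nuclear norm estimate from held-out data (Wang et al., 2019).

Set

$$\nu=\sqrt{8/N_S},\qquad\delta=5\nu\sqrt{d_1},\qquad\rho=\min\{1,C_1\sqrt{d_1/N_T}\},$$

where $C_1$ is a large constant. The two halves of each source sample give two local estimates, by least squares or by one debiasing step (Lemma 2). The target sample gives one; if $\rho=1$, we use the target's initial estimate instead. The rest of the procedure treats each slice separately. We drop $\ell$, write $Y_k,Y_k'$ and $Y_0$ for the slices of these estimates, and write $W$ for the target slice.

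**Step 1: joint estimation of weights and parameter.** Let $T_k=[\,Y_k-Y_0,\ -I_{d_1}]$. The variables are symmetric matrices $Z,Z_1,\dots,Z_K,R$, each with diagonal blocks of sizes $d_2$ and $d_1$, and $d_1\times d_1$ matrices $S_k\succeq0$. Solve

$$\min\ \ \rho^2\,\mathrm{tr}R_{11}+\mathrm{tr}R_{22}+\sum_kw_k\,\mathrm{tr}S_k\tag{1a}$$

$$\text{s.t.}\quad 0\preceq Z_k\preceq Z,\qquad T_kZ_kT_k^\top\preceq2\delta^2I+S_k\qquad(k\in[K]),\tag{1b}$$

$$0\preceq R\preceq Z,\qquad \sum_kw_kZ_k+R\succeq\tfrac12Z,\tag{1c}$$

$$Z_{11}=I,\qquad Z_{22}\preceq\rho^2I,\tag{1d}$$

and set $\tilde W=Y_0+Z_{21}$.

The intended solution is $Z=\Phi\Phi^\top$ and $Z_k=\Phi B_k\Phi^\top$, where $\Phi$ stacks $I$ on $W-Y_0$ and $0\preceq B_k\preceq I$ is the matrix weight of source $k$. The constraints then have the following meaning.

- By (1b), the weighted residual $(Y_k-W)B_k^{1/2}$ is at noise level, up to a slack $S_k$.
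- By (1c), every direction keeps half of the total weight, up to a slack $R$.
- By (1d), the estimate stays in a spectral confidence set of the target, in the spirit of the note's gradient constraint.

The program is strictly feasible, so interior-point methods solve it to any additive accuracy in polynomial time.

**Step 2: pooling.** Set $\check W=\tilde W+\sum_kw_k\,\mathrm{clip}_{200\delta}(Y_k'-\tilde W)$.

**Step 3: projection.** Let $\hat W$ be a best rank-$r$ approximation of $Y_0+\mathrm{clip}_\rho(\check W-Y_0)$. These slices form $\hat{\underline{\mathbf W}}$.

Step 1 is a matrix analogue of least median of squares (Rousseeuw, 1984). Lifting weights and parameters together follows the sum-of-squares approach to robust estimation, where the weights are scalars (Hopkins & Li, 2018; Kothari et al., 2018). Step 2 is a spectral form of the one-step Huber estimator (Bickel, 1975).

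### 1.2. When Most Sources Are Right in Most Directions

The main fact about Step 1 is deterministic and dimension-free.

**Proposition 1.** *Let $\delta\ge0$ and $\rho>0$. Suppose $Y_k=W+L_k+H_k+E_k$ with $\|E_k\|\le\delta$, and $\|W-Y_0\|\le\rho$. For $\gamma\in(0,1/4]$, put*

$$\mathcal B=m(\gamma)\rho^2+\sum_kw_k\|H_k\|_{\mathrm F}^2.$$

*Then the singular values $\sigma_j$ of $\tilde W-W$ satisfy*

$$\sum_j\big(\sigma_j^2-(12\delta/\gamma)^2\big)_+\lesssim\gamma^{-3}\mathcal B,\tag{2}$$

$$\sum_j\big(\sigma_j^2-(48\delta)^2\big)_+\lesssim\gamma^{-3}\mathcal B+\gamma^{-2}m(1/4)\,\delta^2.\tag{3}$$

*In particular, if $\delta=0$, all $H_k=0$ and $\|\bar P\|,\|\bar Q\|<1/2$, then $\tilde W=W$.*

Here $W$ need not have low rank, so the last statement also gives exact recovery of a base matrix from its fine-tuned copies. An additive optimization error in (1a) is simply added to $\mathcal B$.

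**Theorem 2.** *Let Assumption 1 hold. For every splitting and every $\gamma\in(0,1/4]$, w.h.p.*

$$\|\hat{\underline{\mathbf W}}-\underline{\mathbf W}^{(0)}\|_{\mathrm F}^2\lesssim\|\mathbf w\|_2^2\frac{rd_1d_3}{N_S}+\frac{d_1}{\gamma^2N_S}\sum_\ell\sum_{j\le r}\epsilon_{\ell j}^2+\frac1{\gamma^3}\Big(\rho^2\sum_\ell m_\ell(\gamma)+\sum_{k,\ell}w_k\|H_{k\ell}\|_{\mathrm F}^2+\zeta\Big),\tag{4}$$

*where $\zeta=0$ if all sources satisfy (A), and $\zeta=\log(eKd_1)/N_S$ otherwise. The following also hold w.h.p.*

(I) (No negative transfer) *For arbitrary source parameters, the squared error is $O(rd_1d_3/N_T)$.*

(II) (No diversity assumption) *If the $k$-th contrast has tensor nuclear norm $h_k$ and tubal rank $s_k$, the squared error is at most a constant times*

$$\|\mathbf w\|_2^2\frac{rd_1d_3}{N_S}+\sum_kw_k\min\Big\{h_k^2,\ h_k\sqrt{\frac{d_1}{N_T}},\ \frac{s_kd_1d_3}{N_T}\Big\}+\zeta.\tag{5}$$

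The estimator depends on neither $\gamma$ nor the splitting, so (4) holds for the best choice of both. We make two comparisons with scalar weighting.

- **The note's bound is a special case**, under Assumption 1 and up to $\zeta$. Take any sample-adjusted weights $\mathbf w'$ in its Eq. (7). If $w_0'\ge1/2$, then (I) gives its bound $\mathcal Q(\mathbf w')$. Otherwise (5) gives it, with $w_k=w_k'/(1-w_0')$.

- **Scalar weights on nuclear norms cannot reach the threshold.** Let $K=d_3=6$ and $d_1=d_2=2$. Take the two matrices $\left(\begin{smallmatrix}3&\pm4\\0&0\end{smallmatrix}\right)$, their transposes and two zero matrices. Let $\Theta_{k\ell}$ be number $k+\ell \bmod 6$ in this list. Then $\|\bar P_\ell\|=\|\bar Q_\ell\|=34/75<1/2$ for uniform $\mathbf w$. Now add $te_1e_1^\top$ to every target slice. For *every* $k$, the distance $\|\underline{\mathbf W}^{(k)}-\underline{\mathbf W}^{(0)}\|_\star$ has right derivative $2-4\cdot\frac35<0$ at $t=0$. So the target minimizes no weighted average of these distances, while Step 1 recovers it exactly from noiseless sources.

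### 1.3. Optimality and the Threshold One Half

In this subsection, let $d_1=d_2=d\ge2$, let all $\Sigma_k=I$, and assume

$$N_S\ge\max\{N_T,32d^2d_3\},\qquad\Lambda:=\log(Kdd_3)\le cd.$$

Take uniform $\mathbf w$ and $L_{k\ell}=\Theta_{k\ell}$. The parameter space $\mathbb V(r,m,\epsilon)$ is defined by two conditions:

- the target has tubal rank at most $r$ and Frobenius norm at most $1$;
- each $\bar P_\ell$ and each $\bar Q_\ell$ has at most $m$ eigenvalues above $\epsilon$.

Let $\mathcal R$ be the infimum of all $t$ such that some estimator has squared Frobenius error at most $t$ with probability at least $9/10$ throughout this space. With the convention $0/0=0$, put

$$\psi(\epsilon)=\min\Big\{1,\ \frac{rdd_3}{N}+\frac{(m\wedge r)dd_3}{N_T}+\epsilon^2\frac{rdd_3}{N_S}\Big\}.$$

**Theorem 3.**

(I) (Below the threshold) *If $\epsilon<1/2$, then*

$$\psi(0)\lesssim\mathcal R\lesssim(1-2\epsilon)^{-3}\psi(\epsilon).$$

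*If also $K\le(d/r)^2$ or $\epsilon\ge Cr\Lambda/d$, then $\mathcal R\gtrsim\psi(\epsilon/\Lambda)$.*

(II) (At the threshold) *If $\epsilon\ge\lceil K/2\rceil/K$, then $\mathcal R\asymp\min\{1,rdd_3/N_T\}$, even for $m=0$.*

*Both upper bounds are attained by $\hat{\underline{\mathbf W}}$, projected onto the Frobenius unit ball.*

The three terms have distinct causes. The first is the cost of pooled estimation. The second is the cost of learning the directions without a correct majority from the target. The third comes from contrasts hidden below the noise level of each source. Its dimension factor is unavoidable, unlike the cost of contaminating entire tasks, which is dimension-free (Tian et al., 2026).

For $\epsilon$ bounded away from $1/2$, the bounds match up to constants when $K\epsilon^2\lesssim1$. We leave open the factor $\Lambda^2$, the third term outside the stated range, and the optimal power of $1-2\epsilon$. The noise level and the rank bound $r$ are inputs. If only a minority of the sources is informative, uniform $\mathbf w$ may give no more than the target-only rate.

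## 2. Proofs of Proposition 1 and Theorems 2 and 3

We use Gaussian concentration, the Gaussian Poincaré inequality and the following bound (Davidson & Szarek, 2001). For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the inequalities

$$\sigma_1\le\sqrt p+\sqrt q+t,\qquad\sigma_q\ge\sqrt p-\sqrt q-t\tag{6}$$

fails with probability at most $e^{-t^2/2}$. The lemmas below are proved in Section 3.

### 2.1. Proof of Proposition 1

The scalar majority rule works because two majorities intersect. The first lemma is the matrix form of this fact.

**Lemma 1 (Matrix pigeonhole).** *Let $M$ be any matrix, let $0\preceq A\preceq I$ and $0\preceq B\preceq I$, and let $t>0$ and $\eta\in(0,1)$. Let the columns of $U_t,V_t$ be the left and right singular vectors of $M$ with singular value above $t$. Then*

$$n_{A^{1/2}MB^{1/2}}(\eta t)\ge\mathrm{tr}(U_t^\top AU_t)+\mathrm{tr}(V_t^\top BV_t)-(1+\eta)\,n_M(t).$$

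By translation, we may assume $Y_0=0$.

**The optimal value is at most $2\mathcal B$.** Let $\Phi$ stack $I$ on $W$. Let $Q_0$ project onto the eigenvectors of $\bar Q$ with eigenvalue above $1/2$, so that $\mathrm{tr}\,Q_0\le m(\gamma)$. Take

$$Z=\Phi\Phi^\top,\quad Z_k=\Phi(I-Q_k)\Phi^\top,\quad R=\Phi Q_0\Phi^\top,\quad S_k=2H_kH_k^\top.$$

Since $T_k\Phi(I-Q_k)=(H_k+E_k)(I-Q_k)$, constraint (1b) holds. Since $I-\bar Q+Q_0\succeq I/2$, constraint (1c) holds. Constraint (1d) follows from $\|W\|\le\rho$. The objective is at most $2\mathcal B$.

**An optimal point is a weighted fit in a larger space.** Now let the variables be optimal. Factor $Z=\Phi\Phi^\top$ with $\Phi$ of full column rank, and let $\Phi_1,\Phi_2$ be its upper and lower blocks. By (1d), $\Phi_1\Phi_1^\top=I$ and $\|\Phi_2\|\le\rho$. By (1b) and (1c), we can write $Z_k=\Phi B_k\Phi^\top$ and $R=\Phi B_0\Phi^\top$, where

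$$0\preceq B_k\preceq I\quad(0\le k\le K),\qquad\sum_{k\ge1}w_kB_k\succeq\tfrac12I-B_0.\tag{7}$$

Put $M=W\Phi_1-\Phi_2$. Then $W-\tilde W=M\Phi_1^\top$, so it suffices to prove (2) and (3) for the singular values of $M$. We have $\|M\|\le2\rho$ and

$$\mathrm{tr}(MB_0M^\top)\le2\rho^2\mathrm{tr}R_{11}+2\,\mathrm{tr}R_{22}\le4\mathcal B.\tag{8}$$

Let $D_k=(Y_k\Phi_1-\Phi_2)B_k^{1/2}$. By (1b), $D_kD_k^\top\preceq2\delta^2I+S_k$. Hence $D_k$ is $[\sqrt2\,\delta I,\ S_k^{1/2}]$ times a contraction. Since $(I-P_k)L_k=0$,

$$(I-P_k)MB_k^{1/2}=(I-P_k)\big(D_k-(H_k+E_k)\Phi_1B_k^{1/2}\big).$$

This is the sum of a matrix of operator norm at most $3\delta$ and a matrix $F_k$ with $\|F_k\|_{\mathrm F}^2\le2\,\mathrm{tr}S_k+2\|H_k\|_{\mathrm F}^2$. In particular,

$$\sum_kw_k\|F_k\|_{\mathrm F}^2\le6\mathcal B.\tag{9}$$

**Counting singular values.** Let $t>12\delta/\gamma$. By Weyl's inequality, $(I-P_k)MB_k^{1/2}$ has at most $n_{F_k}(\gamma t/4)$ singular values above $\gamma t/2$. Apply Lemma 1 with $A=I-P_k$, $B=B_k$ and $\eta=\gamma/2$, and average over $k$. Using (7) and

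$$\mathrm{tr}(U_t^\top\bar PU_t)\le(\tfrac12-\gamma)\,n_M(t)+m(\gamma),$$

we obtain

$$\frac\gamma2\,n_M(t)\le m(\gamma)+\mathrm{tr}(V_t^\top B_0V_t)+\sum_kw_k\,n_{F_k}(\gamma t/4).\tag{10}$$

Integrate against $2t\,dt$ over $12\delta/\gamma<t\le2\rho$. The left side becomes $\frac\gamma2\sum_j(\sigma_j(M)^2-(12\delta/\gamma)^2)_+$. The three terms on the right contribute at most

$$4\rho^2m(\gamma),\qquad\mathrm{tr}(MB_0M^\top),\qquad16\gamma^{-2}\sum_kw_k\|F_k\|_{\mathrm F}^2.$$

With (8) and (9), this proves (2).

Inequality (10) also holds with $1/4$ in place of $\gamma$, for $t>48\delta$. Integrating that version over $48\delta<t\le12\delta/\gamma$ bounds the integral of $2t\,n_M(t)$ over this interval by $C\mathcal B+Cm(1/4)\delta^2/\gamma^2$. Adding (2) proves (3). ∎

### 2.2. Proof of Theorem 2

The next lemma constructs the local estimates.

**Lemma 2.** *Take $n$ observations from domain $k$, under (B), or under (A) with $n\ge16d_1d_2d_3$. A randomized polynomial-time procedure returns*

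$$\underline{\mathbf W}^{(k)}+2n^{-1/2}\underline{\mathbf G}+\underline{\boldsymbol\Xi},$$

*where $\underline{\mathbf G}$ is standard Gaussian. For $1\le x\le cn$, with probability at least $1-Ce^{-x}$, we have $\underline{\boldsymbol\Xi}=0$ under (A) and $\|\underline{\boldsymbol\Xi}\|_{\mathrm F}^2\le Cx/n$ under (B).*

The following lemma shows that the bias of pooling is linear in the fractions $\epsilon_j$, whatever the size of the $L_k$.

**Lemma 3.** *Let $\Delta_0$ be fixed, with $\|\Delta_0\|\le48\delta$. Let $E_k=\Delta_0+\mathrm{clip}_\delta(\nu G_k)$, where the $G_k$ are independent standard Gaussian matrices. With probability at least $1-e^{-2d_1}$,*

$$\Big\|\sum_kw_k\,\mathrm{clip}_{200\delta}(L_k+E_k)-\Delta_0\Big\|_{(r)}^2\lesssim\delta^2\Big(r\|\mathbf w\|_2^2+\sum_{j\le r}\epsilon_j^2\Big).$$

Apply Lemma 2 to each half of each source with $x=\log(eKd_1)$. If $\rho<1$, apply it also to the target with $x=d_1$. In each slice,

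$$Y_k=W+L_k+H_k+\Xi_k+\nu G_k,\qquad Y_k'=W+L_k+H_k+\Xi_k'+\nu G_k'.$$

By (6) and a union bound, w.h.p. every slice has $\|\nu G_k\|,\|\nu G_k'\|\le\delta$ and $\|Y_0-W\|\le\rho$, and every source has $\sum_\ell(\|\Xi_{k\ell}\|_{\mathrm F}^2+\|\Xi'_{k\ell}\|_{\mathrm F}^2)\lesssim\zeta$. Fix a slice and put

$$\mathcal E=\sum_{j\le r}\epsilon_j^2,\qquad\mathcal B'=m(\gamma)\rho^2+\sum_kw_k\big(\|H_k\|_{\mathrm F}^2+\|\Xi_k\|_{\mathrm F}^2+\|\Xi_k'\|_{\mathrm F}^2\big).$$

Proposition 1 applies with $H_k+\Xi_k$ in place of $H_k$, and $\mathcal B\le2\mathcal B'$. We claim that

$$\|\check W-W\|_{(r)}^2\lesssim r\delta^2\|\mathbf w\|_2^2+\gamma^{-2}\delta^2\mathcal E+\gamma^{-3}\mathcal B'.\tag{11}$$

**Case 1: $m(1/4)>r$.** Then $r\le16\mathcal E$. Step 2 moves the estimate by at most $200\delta$ in operator norm, so (2) gives (11).

**Case 2: $m(1/4)\le r$.** Then $m(1/4)\le16\mathcal E$. Write $W-\tilde W=\Delta_0+\Delta_1$ with $\Delta_0=\mathrm{clip}_{48\delta}(W-\tilde W)$. By (3),

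$$\|\Delta_1\|_{\mathrm F}^2\lesssim\gamma^{-3}\mathcal B'+\gamma^{-2}\delta^2\mathcal E.$$

The matrices $G_k'$ are independent of $\Delta_0$. So Lemma 3 applies conditionally on $\Delta_0$, with $E_k=\Delta_0+\mathrm{clip}_\delta(\nu G_k')$, and its conclusion holds w.h.p. in all slices. On the events above,

$$Y_k'-\tilde W=L_k+E_k+(\Delta_1+H_k+\Xi_k').$$

Since clipping is 1-Lipschitz, $\check W-W$ differs from the matrix in Lemma 3 by at most $2\|\Delta_1\|_{\mathrm F}+\sum_kw_k\|H_k+\Xi_k'\|_{\mathrm F}$ in Frobenius norm. This proves (11).

For Step 3, let $A=Y_0+\mathrm{clip}_\rho(\check W-Y_0)$. Weyl's inequality gives

$$\sigma_j(\check W-A)=(\sigma_j(\check W-Y_0)-\rho)_+\le\sigma_j(\check W-W),\qquad\sigma_j(A-\hat W)=\sigma_{r+j}(A)\le\sigma_j(A-W).$$

Also $\|A-W\|\le2\rho$, and $\hat W-W$ has rank at most $2r$. Therefore

$$\|\hat W-W\|_{\mathrm F}^2\le2\|\hat W-W\|_{(r)}^2\le8\|A-W\|_{(r)}^2\le32\min\{r\rho^2,\ \|\check W-W\|_{(r)}^2\}.$$

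Summing over the slices proves (4) and (I).

For (II), take $\gamma=1/4$, and let $L_{k\ell}$ be the part of the SVD of $\Theta_{k\ell}$ with singular values above $\rho$. Both $m_\ell(1/4)/4$ and $\sum_j\epsilon_{\ell j}^2$ are at most $\sum_j\epsilon_{\ell j}=2\sum_kw_kn_{\Theta_{k\ell}}(\rho)$. Since $d_1/N_S\lesssim\rho^2$, the terms of (4) that involve the contrasts total at most

$$C\sum_kw_k\sum_{\ell,j}\min\{\sigma_j(\Theta_{k\ell})^2,\rho^2\}\le C\sum_kw_k\min\{h_k^2,\ h_k\rho,\ s_kd_3\rho^2\}.$$

This proves (5). ∎

### 2.3. Proof of Theorem 3

**Upper bounds.** Assumption 1 holds with zero as the target's initial estimate. Apply Theorem 2 with $H_{k\ell}=0$ and $\gamma=\min\{1/4,1/2-\epsilon\}$. Then $m_\ell(\gamma)\le2m$ and $\sum_{j\le r}\epsilon_{\ell j}^2\le2m+r\epsilon^2$, which gives the three-term bound when $m\le r$. For $m>r$, and for part (II), use Theorem 2(I). Projection onto the unit ball does not increase the error and caps its square at $4$.

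**A testing bound.** For $1\le s\le q/2$, there is a family $\mathcal F$ of at least $\max\{2,e^{csq}\}$ rank-$s$ orthogonal projectors on $\mathbb R^q$ with pairwise Frobenius distance at least $c\sqrt s$ (Pajor, 1998). For $q\le d$, embed them in the first $q$ coordinates. Let the target slices be $bP_\ell$, with $P_\ell$ independent and uniform on $\mathcal F$. Suppose the data depend on the $P_\ell$ only through $n$ regression observations whose parameter is the target, and suppose $nb^2\le cq$. We claim that every estimator has

$$\text{squared error at least }c\,b^2sd_3\text{ with probability at least }1/7.\tag{12}$$

Indeed, with the other slices fixed, two values of $P_\ell$ give Kullback–Leibler divergence at most $nb^2s\le\frac1{10}\log|\mathcal F|$. By Fano's inequality, or Pinsker's if $|\mathcal F|=2$, any rule misidentifies $P_\ell$ with probability at least $1/4$. Round each estimated slice to the nearest member of $b\mathcal F$. The expected fraction of wrong slices is at least $1/4$, so this fraction is at least $1/8$ with probability at least $1/7$. Each wrong slice has squared error at least $cb^2s$, which proves (12).

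We first use (12) three times, with $q=d$ and $b^2=\min\{cd/n,1/(sd_3)\}$.

- Let all sources equal the target, and take $n=N$ and $s=r\wedge\lfloor d/2\rfloor$. This gives $\mathcal R\gtrsim\min\{1,rdd_3/N\}$.
- If $m\ge1$, let all sources be zero, and take $n=N_T$ and $s=m\wedge r\wedge\lfloor d/2\rfloor$. Then $\bar P_\ell=\bar Q_\ell=P_\ell$ has rank at most $m$. Together with the first bound, this gives $\mathcal R\gtrsim\psi(0)$.
- Let $\lceil K/2\rceil$ sources be zero, and let the others have every slice equal to $bI$. The contrasts are $-bP_\ell$ and $b(I-P_\ell)$, so $\|\bar P_\ell\|,\|\bar Q_\ell\|\le\lceil K/2\rceil/K$. Taking $n=N_T$ and $s=r\wedge\lfloor d/2\rfloor$ proves (II).

**The third term.** We need diverse contrasts that conceal a low-rank shift from all $K$ sources together.

**Lemma 4 (Hidden shift).** *Let $J\ge1$ be an integer, let $0<\epsilon\le1$, and suppose $q=\lfloor\epsilon d/(384J)\rfloor\ge1$. Let $P$ be an orthogonal projector on $\mathbb R^d$ with range in the first $q$ coordinates, and let $0\le a\le c\epsilon\sqrt d/J$. There is a random $d\times d$ matrix $\Theta$ with the following properties.*

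- *For an independent standard Gaussian matrix $G$, the law of $aP+\Theta+G$ is within total variation $d^24^{-J}$ of a law that does not depend on $P$.*
- *For $K\ge64/\epsilon$ independent copies of $\Theta$, the average column projector and the average row projector have norm at most $\epsilon$, with probability at least $1-4Ke^{-d/32}$.*

If $K\epsilon^2\le C\Lambda^2$, then $\psi(\epsilon/\Lambda)\lesssim\psi(0)$ and we are done. Otherwise $K\ge64/\epsilon$, and either hypothesis in (I) makes $\epsilon d/(r\Lambda)$ exceed a large constant. Take $J=\lceil\log(100Kd^2d_3)\rceil\asymp\Lambda$, so that $q\ge2r$. Put

$$\nu_0^2=\frac1{9N_S},\qquad a^2=c\min\Big\{\frac{\epsilon^2d}{J^2},\frac{N_S}{rd_3}\Big\},\qquad b=\nu_0a.$$

Draw the target as in (12) with $s=r$. Given the target, draw the contrast slices independently as $\nu_0\Theta$, with $\Theta$ from Lemma 4 for $P=P_\ell$. Since $\Lambda\le cd$, the parameters lie in $\mathbb V(r,0,\epsilon)$ with probability at least $0.99$.

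Suppose the design matrix $X$ of source $k$ has $\nu_0\|X\|\le1$. Its responses can then be generated from $\underline{\mathbf W}^{(k)}+\nu_0\underline{\mathbf G}$ by applying $X$ and adding $N(0,I-\nu_0^2XX^\top)$ noise. By (6), all designs satisfy this condition with probability at least $1-Ke^{-N_S/2}\ge0.99$. Also $Kd_3d^24^{-J}\le0.01$.

Hence the joint law of the target parameter and the data is within total variation $0.02$ of one in which the source data are independent of the target parameter and sample. Moreover $N_Tb^2\le a^2\le cq$, so (12) applies under the latter law. Every estimator therefore has squared error at least

$$c\,b^2rd_3\asymp\min\Big\{1,\ \frac{\epsilon^2rdd_3}{\Lambda^2N_S}\Big\}$$

with probability at least $1/7-0.03>1/10$, at some point of $\mathbb V(r,0,\epsilon)$. ∎

## 3. Proof of Lemmas

### 3.1. Proof of Lemma 1

Write $U=U_t$, $V=V_t$ and $j=n_M(t)$. Fix $\theta\in[\eta,1]$ and put $\theta'=1+\eta-\theta$. Let $\mathcal X$ be the span of the eigenvectors of $A^{1/2}UU^\top A^{1/2}$ with eigenvalue at least $\theta$. Its dimension $\alpha(\theta)$ is the number of eigenvalues of $U^\top AU$ that are at least $\theta$. Define $\mathcal Y$ and $\beta(\theta')$ in the same way from $B,V,\theta'$.

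The pairs $(x,y)\in\mathcal X\times\mathcal Y$ with

$$U^\top A^{1/2}x=V^\top B^{1/2}y=:z$$

form a space of dimension at least $\alpha(\theta)+\beta(\theta')-j$. For such pairs, $\|z\|^2\ge\theta\|x\|^2$ and $\|z\|^2\ge\theta'\|y\|^2$. So in a nonzero pair, $x$, $y$ and $z$ are all nonzero. In particular, the map $(x,y)\mapsto y$ is injective.

For a nonzero pair, put $a=\|z\|^2/\|x\|^2\in[\theta,1]$ and $b=\|z\|^2/\|y\|^2\in[\theta',1]$. The top $j$ singular values of $M$ contribute more than $t\|z\|^2$ to $x^\top A^{1/2}MB^{1/2}y$. The others contribute at least $-t\sqrt{(1-a)(1-b)}\,\|x\|\|y\|$. Therefore

$$\frac{x^\top A^{1/2}MB^{1/2}y}{t\|x\|\|y\|}>\sqrt{ab}-\sqrt{(1-a)(1-b)}=\frac{a+b-1}{\sqrt{ab}+\sqrt{(1-a)(1-b)}}\ge\eta,$$

because the last denominator is at most $1$. The min–max principle gives

$$n_{A^{1/2}MB^{1/2}}(\eta t)\ge\alpha(\theta)+\beta(1+\eta-\theta)-j.$$

Integrate over $\theta\in[\eta,1]$. We have $\int_\eta^1\alpha\ge\mathrm{tr}(U^\top AU)-\eta j$, and likewise for $\beta$. The integral of the left side is at most its constant value, and the lemma follows. ∎

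### 3.2. Proof of Lemma 2

Under (A), inequality (6) gives $X^\top X\succeq nI/4$ with probability at least $1-e^{-n/32}$. Given such a design, the least squares error is centered Gaussian with covariance at most $4I/n$. Add Gaussian noise to make the covariance exactly $4I/n$.

Under (B), let $\theta$ be the vectorized true parameter minus the initial estimate, and put $v^2=1+\|\theta\|^2\le2$. The residuals $z_i$ of the initial estimate are independent $N(0,v^2)$. Given them, the vectorized covariates $X_i$ are independent $N(z_i\theta/v^2,\ I-\theta\theta^\top/v^2)$. Thus

$$\frac1n\sum_iz_iX_i=\theta+\frac{\|z\|}ng+\Big(\frac{\|z\|^2}{nv^2}-1\Big)\theta+\frac{\|z\|}n\big[(I-\theta\theta^\top/v^2)^{1/2}-I\big]g,$$

where $g$ is standard Gaussian and independent of $z$. With probability at least $1-e^{-cn}$, we have $\|z\|^2\le4n$. In that case, return the sum of the initial estimate, this vector, and Gaussian noise of covariance $(4/n-\|z\|^2/n^2)I$. The last two terms in the display form $\underline{\boldsymbol\Xi}$. The matrix in brackets has rank at most $1$ and norm at most $1$, so chi-square and Gaussian tail bounds give the claim.

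On the exceptional event in either case, return zero, let $\underline{\mathbf G}$ be a fresh standard Gaussian tensor, and define $\underline{\boldsymbol\Xi}$ by the stated identity. ∎

### 3.3. Proof of Lemma 3

Rescale so that $200\delta=1$. Then $\|E_k\|\le1/4$ and $\nu^2\le1/d_1$.

**A deterministic inequality.** Let $L,E$ be symmetric with $\|E\|\le1/4$, and let $\Pi$ project onto the range of $L$. Put $p(x)=\sum_{j\ge0}\|\Pi E^jx\|$. We show that

$$\big|x^\top(\mathrm{clip}_1(L+E)-E)x\big|\lesssim p(x)^2\le2\sum_{j\ge0}2^j\|\Pi E^jx\|^2.\tag{13}$$

The second inequality is Cauchy–Schwarz. For the first, put $Y=L+E$. Let $F$ project onto the eigenvectors of $Y$ with eigenvalue outside $[-1,1]$, and put $F'=I-F$. Let $Y^-$ be the inverse of $Y$ on the range of $F$, extended by zero. Iterating $F=LY^-+EFY^-$ gives

$$F=\sum_{j\ge0}E^j\,\Pi\,(LY^-)(Y^-)^j.$$

Here $\|Y^-\|\le1$ and $\|LY^-\|=\|F-EY^-\|\le5/4$. Transposing, we get

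$$\|Fx\|\le\tfrac54p(x),\qquad\|FEx\|\le\tfrac54p(Ex)\le\tfrac54p(x).\tag{14}$$

Now

$$\mathrm{clip}_1(Y)-E=F'LF'-FE-EF+FEF+F\,\mathrm{sgn}(Y)F.$$

By (14), the last four terms contribute $O(p(x)^2)$ to the quadratic form. For the first term, put $z=F'x$. Then $\|\Pi z\|\le\|\Pi x\|+\|Fx\|\lesssim p(x)$. Also

$$F'Lz=F'(Y-E)\Pi z,\qquad FLz=-FEx+FEFx.$$

Since $\|F'Y\|\le1$, both vectors have norm $O(p(x))$. Hence $|z^\top Lz|\le\|\Pi z\|\|Lz\|\lesssim p(x)^2$, which proves (13).

**Bias.** Write $A^\sharp=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. This dilation commutes with clipping, and the range projector of $L_k^\sharp$ is $\Pi_k=\mathrm{diag}(P_k,Q_k)$. Put $\bar\Pi=\sum_kw_k\Pi_k$. The matrices $M_j=\mathbb E(E_k^\sharp)^j$ do not depend on $k$, and $\|M_j\|\le4^{-j}$.

For unit vectors $x,y$, the function $y^\top(E_k^\sharp)^jx$ is $j4^{1-j}\nu$-Lipschitz in $G_k$. Apply the Poincaré inequality, and sum over $y$ in an orthonormal basis of the range of $\Pi_k$. This gives

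$$\mathbb E\|\Pi_k(E_k^\sharp)^jx\|^2\le\|\Pi_kM_jx\|^2+j^216^{1-j}\,\mathrm{tr}(\Pi_k)/d_1.$$

By symmetry, $\mathbb EE_k=\Delta_0$. So (13) shows that the bias $D=\sum_kw_k\mathbb E\,\mathrm{clip}_1(L_k+E_k)-\Delta_0$ satisfies

$$D^\sharp\preceq C\sum_{j\ge0}2^jM_j\bar\Pi M_j+C\,\frac{\mathrm{tr}\bar\Pi}{d_1}I.$$

The top $r$ eigenvalues of $D^\sharp$ are the top $r$ singular values of $D$. Also $\mathrm{tr}\bar\Pi/(d_1+d_2)\le\|\bar\Pi\|_{(r)}/\sqrt r$. Therefore

$$\|D\|_{(r)}\lesssim\sum_{j\ge0}8^{-j}\|\bar\Pi\|_{(r)}+\|\bar\Pi\|_{(r)}\lesssim\Big(\sum_{j\le r}\epsilon_j^2\Big)^{1/2}.$$

**Fluctuation.** For unit vectors $x,y$, the function $\sum_kw_kx^\top\mathrm{clip}_1(L_k+E_k)y$ is $\nu\|\mathbf w\|_2$-Lipschitz in $(G_1,\dots,G_K)$. Use Gaussian concentration and a union bound over $1/4$-nets of the two spheres, which have at most $9^{d_1+d_2}$ pairs. With probability at least $1-e^{-2d_1}$, the weighted sum is within $C\nu\sqrt{d_1}\|\mathbf w\|_2$ of its mean in operator norm. Multiplying by $\sqrt r$, adding the bias and undoing the scaling completes the proof. ∎

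### 3.4. Proof of Lemma 4

We use the duality between moment matching and polynomial approximation, as Cai & Low (2011) do for scalar priors. Here it cancels the terms of a matrix resolvent expansion.

**Nodes.** Bernstein's inequality gives $|p'(0)|\le2J\max_{[-1,1]}|p|$ for polynomials of degree at most $2J$. By the separation theorem, $(1/(2J),0,\dots,0)$ lies in the convex hull of the symmetric compact curve $\{(z,z^3,\dots,z^{2J-1}):|z|\le1\}$. Carathéodory's theorem then gives nodes $z_0,\dots,z_J\in[-1,1]$ and probabilities $\omega_0,\dots,\omega_J$ with

$$\sum_l\omega_lz_l=\frac1{2J},\qquad\sum_l\omega_lz_l^{2j+1}=0\quad(1\le j<J).\tag{15}$$

Put $\lambda_l=\kappa\sqrt d\,z_l$ and $\mu_l=\sqrt{\epsilon\omega_l}/8$, where $\kappa$ is a small constant.

**Construction.** Let $E$ consist of the first $q$ columns of $I_d$. For $\tau\in[0,\pi/2]$, define the $d\times(2q+1)$ matrices

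$$U=[\,E,\ 0,\ 0\,],\qquad V_\tau=[\,(\sin\tau)PE,\ (I-P+(\cos\tau)P)E,\ 0\,],$$

whose last block is a single zero column. They satisfy

$$UU^\top=V_\tau V_\tau^\top=EE^\top,\qquad UV_\tau^\top=(\sin\tau)P.\tag{16}$$

Let $A_l,B_l$ be $d\times(2q+1)$ matrices with independent $N(0,1/d)$ entries, and set

$$\Theta_\tau=\sum_{l=0}^J\lambda_l(A_l+\mu_lU)(B_l+\mu_lV_\tau)^\top.$$

By (15) and (16), $\mathbb E\Theta_\tau=\frac{\kappa\epsilon\sqrt d}{128J}(\sin\tau)P$. Choose $\tau$ so that this mean is $aP$, and let $\Theta=-\Theta_\tau$. Then $aP+\Theta=-\Theta_\tau^\circ$, where $\Theta_\tau^\circ=\Theta_\tau-\mathbb E\Theta_\tau$. The law of $\Theta_0^\circ$ does not depend on $P$. For the first claim, it therefore suffices to compare $\Theta_\tau^\circ+G$ with $\Theta_0^\circ+G$.

**Indistinguishability.** Let $x,y\sim N(0,I/d)$ be independent, let $T$ be a $d\times d$ matrix, and put $R=(I+\lambda^2T^\top T/d^2)^{-1}$. Integrating first over $x$ and then over $y$ gives

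$$\mathbb E\,e^{i\lambda(x+u)^\top T(y+v)}=(\det R)^{1/2}\exp\Big(i\lambda u^\top TRv-\frac d2v^\top(I-R)v-\frac{\lambda^2}{2d}u^\top TRT^\top u\Big),\tag{17}$$

$$\mathbb E\big[yy^\top e^{i\lambda x^\top Ty}\big]=(\det R)^{1/2}R/d.\tag{18}$$

Let $\phi_\tau(T)=\mathbb Ee^{i\langle T,\Theta_\tau^\circ\rangle}$, and let $R_l$ be $R$ at $\lambda=\lambda_l$. Multiply (17) over all $l$ and all columns. By (16), only the phase depends on $\tau$, so

$$\partial_\tau\phi_\tau(T)=i\cos\tau\sum_l\lambda_l\mu_l^2\,\mathrm{tr}\big(PT(R_l-I)\big)\,\phi_\tau(T).$$

With $\Gamma_l=-\lambda_l^2T^\top T/d^2$, we have $R_l-I=\sum_{j=1}^{J-1}\Gamma_l^j+\Gamma_l^JR_l$. The terms with $1\le j<J$ vanish in the sum over $l$, by (15). Let $\beta_l$ be the last column of $B_l$. Applying (18) to that column gives

$$\partial_\tau\phi_\tau(T)=i\,\mathbb E\big[f(T)e^{i\langle T,\Theta_\tau^\circ\rangle}\big],\qquad f(T)=d\cos\tau\sum_l\lambda_l\mu_l^2\,\beta_l^\top PT\Gamma_l^J\beta_l.$$

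The random polynomial $f$ is homogeneous of degree $2J+1$.

Let $\varphi$ be the density of $G$, and let $G'$ be an independent copy of $G$. The Hermite polynomials satisfy $\mathrm{He}_n(x)=\mathbb E(x+ig)^n$ and $\mathbb E[\mathrm{He}_n(g)e^{itg}]=(it)^ne^{-t^2/2}$ for $g\sim N(0,1)$. Applied to each monomial, these identities show that $i^{2J+1}f(T)e^{-\|T\|_{\mathrm F}^2/2}$ is the Fourier transform of

$$Y\mapsto\varphi(Y)\,\mathbb E_{G'}f(Y+iG').$$

Translation preserves the $L^1$ norm. So $e^{-\|T\|_{\mathrm F}^2/2}\partial_\tau\phi_\tau(T)$ is the Fourier transform of a function whose $L^1$ norm is at most

$$\mathbb E|f(G+iG')|\le d\cdot\kappa\sqrt d\,\Big(\frac{\kappa^2}d\Big)^J\,\mathbb E\|G+iG'\|^{2J+1}\le d^2(C\kappa)^{2J+1}.$$

Here we used $\sum_l\mu_l^2\le1$ and $\mathbb E\|\beta_l\|^2=1$, and then (6) with $J\le d$. Take $\kappa=1/(2C)$ and integrate from $0$ to $\tau\le\pi/2$. By uniqueness of Fourier transforms, the densities of $\Theta_\tau^\circ+G$ and $\Theta_0^\circ+G$ differ by at most $d^24^{-J}$ in $L^1$. This proves the first claim.

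**Diversity.** Let $\mathbf A$ be the concatenation of the matrices $A_l+\mu_lU$. It has $n=(J+1)(2q+1)\le\epsilon d/64$ columns, and its deterministic part has norm $\sqrt\epsilon/8$. By (6), with probability at least $1-e^{-d/32}$,

$$\sigma_n(\mathbf A)\ge1-\tfrac18-\tfrac14-\tfrac18=\tfrac12.$$

The column space of $\Theta$ lies in that of $\mathbf A$, so its projector is then at most $4\mathbf A\mathbf A^\top$.

For $K$ independent copies, apply (6) to the Gaussian part of their concatenation. With probability at least $1-e^{-d/2}$,

$$\Big\|\frac1K\sum_k\mathbf A_k\mathbf A_k^\top\Big\|^{1/2}\le\sqrt{\frac nd}+\frac2{\sqrt K}+\frac{\sqrt\epsilon}8\le\frac{\sqrt\epsilon}2.$$

So the average column projector has norm at most $\epsilon$. By (16), the same argument applies to the rows. A union bound completes the proof. ∎
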